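# RESONANCE CRITERIA FOR THE VISCOSITY APPROXIMATION METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscosity approximation method with contraction-like mappings, which includes Halpern's iteration, for a nonexpansive mapping with a fixed point. The parameters tend to 0 and have divergent sum. When $1<p<\infty$ and $p$ is not an even integer, we determine all parameter sequences for which the method converges strongly for every such mapping on a closed convex subset of $L^p$. In a uniformly convex space with a uniformly Gâteaux differentiable norm, we give a necessary and sufficient condition for each individual mapping, under either a density assumption on the parameters or an almost periodicity assumption on the orbits. In particular, in such a space an asymptotically regular nonexpansive mapping needs no further condition on the parameters.

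2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47J26, 47A35.

*Key words and phrases.* Viscosity approximation method, Halpern's iteration, nonexpansive mapping, asymptotic regularity, almost periodic point.

## 1. Introduction

The subject of this paper is the strong convergence of the sequence given by $x_1\in C$ and

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)Tx_n\tag{1.1}$$

for $n\in\mathbb N$. Here $C$ is a closed convex subset of a Banach space, $T\colon C\to C$ is nonexpansive and has a fixed point, each $f_n\colon C\to C$ is contraction-like, and

$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty.\tag{1.2}$$

This is Moudafi's viscosity approximation method [14]. When all $f_n$ equal one constant, it is the iteration of Halpern [12], who showed that (1.2) is necessary if convergence is to hold for all $T$. Condition (1.2) is not sufficient; see Suzuki [22].

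The classical theorems add one of two kinds of assumption. The first is regularity of the parameters, such as $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ [24, 19] or $\alpha_{n+1}/\alpha_n\to1$ [25]. The second is a uniform property of the mapping: it is averaged in [8, 20] and strongly nonexpansive in [17, 3]. Our starting point is a theorem of the second kind due to Aoyama [1], which concerns sequences of strongly quasinonexpansive type in a Hilbert space. We adopt its assumptions on $\{f_n\}$, restrict ourselves to one nonexpansive mapping, and ask exactly what must be added to (1.2) in a Banach space.

Let $|\lambda|=1$. We call $\{\alpha_n\}$ *nonresonant at* $\lambda$ if

$$\sum_{n\in I_k}\alpha_n\lambda^n\to0$$

for all finite intervals $I_k\subset\mathbb N$ with $\min I_k\to\infty$ and $\sup_k\sum_{n\in I_k}\alpha_n<\infty$. We prove the following under (1.2).

- Let $p\in(1,\infty)$ not be an even integer. The method converges for all $C\subset L^p$ and all $T$ as above if and only if $\{\alpha_n\}$ is nonresonant at every $\lambda\ne1$ (Theorem 3.1).
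- Let the space be uniformly convex with a uniformly Gâteaux differentiable norm, and assume the density condition (A) or the orbit condition (B) of Section 4. The method converges for a given $T$ if and only if $\{\alpha_n\}$ is nonresonant at every $\lambda$ for which $T$ has a nonconstant orbit $q+\operatorname{Re}(\lambda^nv)$ (Theorem 4.5).
- In the same spaces, (1.2) alone suffices if $T^{n+1}x-T^nx\to0$ for each $x\in C$ (Corollary 5.1). No uniformity in $x$ is assumed.

For unitary operators, the role of nonresonance is explained by the spectral theorem, as in Blum and Eisenberg [4]. To treat nonlinear mappings of $L^p$, we build an inner product from finitely many distances. This use of the function $|s|^p$ goes back to Schoenberg [18], and even integers are exceptional for the same reason as in Rudin's equimeasurability theorem [16]. We also use the method of means of [23, 19] and Bruck's estimates [7]. The main difficulty is that our means are not translation invariant.

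Section 2 collects definitions and lemmas. Section 3 contains the theorem in $L^p$, and Section 4 the theorem in uniformly convex spaces. Section 5 gives applications and discusses the assumptions.

## 2. Preliminaries

In what follows, $E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm, $C\subset E$ is closed and convex, and $T\colon C\to C$ is nonexpansive with fixed point set $F=\mathrm F(T)\ne\emptyset$. The sequence $\{\alpha_n\}$ always satisfies (1.2). We write $\mathbb T$ for the unit circle, $L^p$ for a real Lebesgue space over a $\sigma$-finite measure space, and $\alpha(I)=\sum_{n\in I}\alpha_n$. A subset of $\mathbb N$ is *syndetic* if it meets every interval of some fixed length.

Let $J$ be the duality mapping of $E$. For $p>1$ put $J_px=\|x\|^{p-2}Jx$ and $J_p0=0$. Then

$$\|x\|^p+p\langle y,J_px\rangle\le\|x+y\|^p\le\|x\|^p+p\langle y,J_p(x+y)\rangle.\tag{2.1}$$

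For fixed $y$, the function $x\mapsto\langle y,J_px\rangle$ is uniformly continuous on bounded sets.

A retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for $t\in[0,1]$. We need three known results.

**Lemma 2.1** ([15, 23])**.** *Let $S\colon C\to C$ be nonexpansive with $\mathrm F(S)\neq\emptyset$. There is a unique sunny nonexpansive retraction $Q=Q_{\mathrm F(S)}$ of $C$ onto $\mathrm F(S)$. For $u\in C$, the solution of $z_t=tu+(1-t)Sz_t$ converges strongly to $Qu$ as $t\downarrow0$, and $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $z\in\mathrm F(S)$.*

**Lemma 2.2** ([7])**.** *Let $D\subset E$ be bounded, closed and convex, and let $\varepsilon>0$. There is $\delta\in(0,\varepsilon]$ such that every nonexpansive $S\colon D\to E$ has the following properties.*

(1) *If $x,y\in D$, $t\in[0,1]$ and $\|x-y\|-\|Sx-Sy\|\le\delta$, then $\|S(tx+(1-t)y)-tSx-(1-t)Sy\|\le\varepsilon$.*

(2) *$\|Sx-x\|\le\varepsilon$ for all $x$ in the closed convex hull of $\{y\in D:\|Sy-y\|\le\delta\}$.*

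The third is the Jacobs–de Leeuw–Glicksberg decomposition in the uniform form of Jones and Lin. The real case follows by complexification.

**Lemma 2.3** ([11, Chapter 16], [13])**.** *Let $V$ be a linear operator of norm at most $1$ on a reflexive space $W$. Every $\varphi\in W$ is a sum $\varphi'+\varphi''$ such that $\{V^n\varphi'\}$ is relatively compact and*

$$\lim_{N\to\infty}\ \sup_{g\in W^*,\,\|g\|\le1}\frac1N\sum_{n=1}^N|g(V^n\varphi'')|=0.$$

As in [2, 1], a mapping $f\colon C\to C$ is a *$\theta$-contraction with respect to $F$* if $\|f(x)-f(z)\|\le\theta\|x-z\|$ for $x\in C$ and $z\in F$. We say that *the viscosity method converges for $T$* if the following holds: whenever $u,x_1\in C$, $\theta\in[0,1)$, each $f_n$ is a $\theta$-contraction with respect to $F$, and $f_n(Q_Fu)\to u$, the sequence (1.1) converges strongly to $Q_Fu$.

A *Halpern sequence* with anchor $u\in C$ is given by $y_0\in C$ and

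$$y_n=\alpha_nu+(1-\alpha_n)Ty_{n-1}.$$

We put $y_n=y_0$ for $n<0$. If a closed ball of radius $\rho$ centered in $F$ contains $u$ and $y_0$, then it contains every $y_n$, and

$$\|y_n-T^{n-m}y_m\|\le2\rho\,\alpha((m,n])\qquad(0\le m\le n).\tag{2.2}$$

The next reduction follows [21, 2].

**Lemma 2.4.** *The viscosity method converges for $T$ if and only if every Halpern sequence converges strongly to $Q_Fu$, where $u$ is its anchor.*

*Proof.* Taking $f_n\equiv u$ gives one implication. For the other, let $y_0=x_1$, $w=Q_Fu$ and $e_n=\|x_{n+1}-y_n\|$. Then

$$e_n\le(1-(1-\theta)\alpha_n)e_{n-1}+\alpha_n\bigl(\theta\|y_{n-1}-w\|+\|f_n(w)-u\|\bigr).$$

The last bracket tends to 0 and $\sum_n\alpha_n=\infty$. Iterating the inequality gives $e_n\to0$. □

A set $B\subset\mathbb N$ is *negligible* if $\alpha(I_k\cap B)\to0$ for all finite intervals $I_k$ with $\min I_k\to\infty$ and $\sup_k\alpha(I_k)<\infty$. An *$\alpha$-mean* is a functional on bounded sequences of the form

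$$\mu_n\,g(n)=\lim_{k\to\mathcal U}\frac1{\alpha(I_k)}\sum_{n\in I_k}\alpha_ng(n),$$

where $\mathcal U$ is a free ultrafilter on $\mathbb N$, the $I_k$ are finite intervals, $\min I_k\to\infty$, and $\alpha(I_k)\to\ell\in(0,\infty)$.

Given $L\in\mathbb N$, we can divide $I_k$ into consecutive *blocks* $I_k^i=(m_k^{i-1},m_k^i]$, $1\le i\le L$, with $\alpha(I_k^i)\to\ell/L$. Together with $\mathcal U$, these define $\alpha$-means $\mu^i$ such that $\mu=L^{-1}\sum_i\mu^i$. Since $\alpha_n\to0$, omitting a bounded number of indices from each block does not affect these means.

**Lemma 2.5.** *Let $p>1$ and let $\{y_n\}$ be a Halpern sequence with anchor $u$. Suppose that for every $\alpha$-mean $\mu$ there is a nonexpansive $S\colon C\to C$ with $\mathrm F(S)=F$ and*

$$\mu_n\|y_n-Sz\|^p\le\mu_n\|y_n-z\|^p\qquad(z\in C).$$

*Then $y_n\to Q_Fu$.*

*Proof.* Put $w=Q_Fu$ and $\Phi(z)=\mu_n\|y_n-z\|^p$. If $z_t=tz+(1-t)Sz_t$, convexity gives $\Phi(z_t)\le\Phi(z)$. Hence $\Phi(Q_Fz)\le\Phi(z)$ by Lemma 2.1. Take $z=w+t(u-w)$, apply (2.1), and let $t\downarrow0$. We obtain $\mu_ng(n)\le0$, where $g(n)=p\langle u-w,J_p(y_n-w)\rangle$. Since $\mu$ is arbitrary,

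$$\limsup_{k}\sum_{n\in I_k}\alpha_ng(n)\le0\tag{2.3}$$

for all intervals with $\min I_k\to\infty$ and $\sup_k\alpha(I_k)<\infty$.

By (2.1), the numbers $e_n=\|y_n-w\|^p$ satisfy $e_n\le(1-\alpha_n)e_{n-1}+\alpha_ng(n)$. Fix $L>0$. For large $N$, let $m$ be the largest integer with $\alpha((m,N])\ge L$. The products $\prod_{n<i\le N}(1-\alpha_i)$ increase to 1 with $n$. Thus iteration and summation by parts give

$$e_N\le \exp(-L)\,e_m+\max_{m<a\le N}\sum_{n=a}^N\alpha_ng(n).$$

By (2.3), $\limsup_Ne_N\le\exp(-L)\sup_ne_n$. Let $L\to\infty$. □

**Lemma 2.6.** *Let $\lambda\in\mathbb T$, $\zeta_0=0$ and $\zeta_n=\alpha_n+(1-\alpha_n)\lambda\zeta_{n-1}$. If $\zeta_n\to0$, then $\{\alpha_n\}$ is nonresonant at $\lambda$.*

*Proof.* With $s_n=\lambda^{-n}\zeta_n$ we have $\alpha_n\lambda^{-n}=s_n-s_{n-1}+\alpha_ns_{n-1}$. Sum over $I_k$ and take conjugates. □

The last lemma of this section contains everything we use about the special geometry of $L^p$.

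**Lemma 2.7.** *Let $p\in(1,\infty)$ not be an even integer. There are a real Hilbert space $H$, a mapping $\Psi\colon L^p\to H$, real numbers $\kappa,c_0,\dots,c_r$, and $t_0,\dots,t_r\in(0,1]$ with the following properties.*

(1) *$(\Psi x\mid\Psi y)=\kappa\sum_{a,b}c_ac_b\|t_ax-t_by\|^p$ for all $x,y\in L^p$.*

(2) *For every $\varepsilon>0$ there are $M>0$ and vectors $h_z\in H$, $z\in L^p$, such that $\|h_z\|\le M\|z\|^{p/2}$ and*

$$\bigl|\|x-z\|^p-\|x\|^p-\|z\|^p-(\Psi x\mid h_z)\bigr|\le\varepsilon(\|x\|^p+\|z\|^p)\qquad(x,z\in L^p).$$

*Proof.* Let $r$ be the integer with $2r-2<p<2r$. Put $t_a=2^{-a}$ and define $c_a$ by

$$\prod_{j=0}^{r-1}(1-2^js)=\sum_{a=0}^rc_as^a.$$

Then $\sum_ac_at_a^j=0$ for $0\le j<r$. Hence $\psi(s)=\sum_ac_ae^{\mathrm it_as}$ is bounded and is $O(|s|^r)$ at 0.

Let $X$ be the underlying measure space, and give $\mathbb R$ the measure $|\beta|^{-1-p}d\beta$. Let $H$ be the complex space $L^2(X\times\mathbb R)$, with the real part of its inner product. Define $(\Psi x)(\omega,\beta)=\psi(\beta x(\omega))$. A change of variable shows that $\|\Psi x\|^2$ is a finite constant times $\|x\|^p$.

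Let $\Pi$ be the Taylor polynomial of the cosine of degree $2r-2$. The integral

$$\kappa=\int_{\mathbb R}(\cos\beta-\Pi(\beta))|\beta|^{-1-p}d\beta$$

converges absolutely. By the binomial theorem, $\sum_{a,b}c_ac_b(t_as-t_bs')^j=0$ for $0\le j<2r$. Therefore

$$\operatorname{Re}\psi(\beta s)\overline{\psi(\beta s')}=\sum_{a,b}c_ac_b\,(\cos-\Pi)\bigl(\beta(t_as-t_bs')\bigr),$$

and integration proves (1).

Let $\mathcal D$ be the real space $C_c^\infty(\mathbb R\setminus\{0\})$ with norm $\sup_{s\neq0}|\eta(s)|/|s|^p$. The operator $G\eta(s)=\eta(s/2)$ has norm $2^{-p}$. Thus $\Delta=\prod_{j<r}(I-2^jG)$ is invertible on the completion of $\mathcal D$, and $\Delta\mathcal D$ is dense in $\mathcal D$. The continuous function $(|s-1|^p-|s|^p-1)/(1+|s|^p)$ vanishes at 0 and at infinity. So there is $\eta\in\mathcal D$ with

$$\bigl||s-1|^p-|s|^p-1-\Delta\eta(s)\bigr|\le\varepsilon(1+|s|^p)\qquad(s\in\mathbb R).\tag{2.4}$$

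Write $\eta(s)=\int h(\beta)e^{\mathrm i\beta s}d\beta$ with a Schwartz function $h$. Then $\Delta\eta(s)=\int h(\beta)\psi(\beta s)\,d\beta$. Define $h_z$ by

$$(Y\mid h_z)=\operatorname{Re}\int_{\{z\ne0\}}|z(\omega)|^p\int_{\mathbb R}h(\beta)\,Y\bigl(\omega,\beta/z(\omega)\bigr)\,d\beta\,d\omega\qquad(Y\in H).$$

Two applications of the Cauchy–Schwarz inequality bound this expression by $M\|z\|^{p/2}\|Y\|$, where $M^2=\int|h(\beta)|^2|\beta|^{1+p}d\beta$. Finally, $(\Psi x\mid h_z)=\int_{\{z\ne0\}}|z|^p\,\Delta\eta(x/z)$, so (2) follows from (2.4). □

## 3. Main results

We now characterize the parameter sequences that work in $L^p$.

**Theorem 3.1.** *Let $p\in(1,\infty)$ not be an even integer, and let $\{\alpha_n\}$ satisfy (1.2). The following are equivalent.*

(1) *For every closed convex subset $C$ of a space $L^p$, the viscosity method converges for every nonexpansive $T\colon C\to C$ with a fixed point.*

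(2) *The viscosity method converges for every rotation of the Euclidean plane.*

(3) *$\{\alpha_n\}$ is nonresonant at every $\lambda\in\mathbb T\setminus\{1\}$.*

*Proof.* The span of the sine and cosine in $L^p(0,2\pi)$ is a Euclidean plane, so (1) implies (2). Lemma 2.6, applied to multiplication by $\lambda$ on $\mathbb C$ with anchor 1, shows that (2) implies (3).

Assume (3). After a translation, $0\in F$. Let $\{y_n\}$ be a Halpern sequence with anchor $u$, and choose $\rho>0$ so that $D=\{x\in C:\|x\|\le\rho\}$ contains $u$ and $y_0$. Fix an $\alpha$-mean $\mu$. Limits in $k$, including terms $o(1)$, are taken along its ultrafilter. For $t\in[0,1]$, $l\in\mathbb Z$ and $z\in C$, put

$$\Phi_l^t(z)=\mu_n\|ty_{n+l}-z\|^p.$$

By Lemmas 2.4 and 2.5, it is enough to prove that $\Phi_0^1(Tz)\le\Phi_0^1(z)$.

*Step 1. On most short blocks, $\{ty_n\}$ is almost an orbit.* For a division into $L$ blocks, set

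$$\varepsilon_i=\lim_k\ \sup\bigl\{\|ty_n-T^{n-m}(ty_m)\|:t\in[0,1],\ m_k^{i-1}\le m\le n\le m_k^i\bigr\}.$$

Then $\varepsilon_i\le2\rho$. We claim that

$$\frac1L\sum_{i=1}^L\varepsilon_i\to0\qquad(L\to\infty).\tag{3.1}$$

Put $d_i=\lim_k\bigl(\|y_{m_k^{i-1}}\|-\|y_{m_k^i}\|\bigr)+2\rho\ell/L$. By (2.2), we have $d_i\ge0$ and

$$\|y_m\|-\|T^{n-m}y_m\|\le d_i+o(1)$$

uniformly for $m_k^{i-1}\le m\le n\le m_k^i$. Also, $\sum_id_i\le\rho+2\rho\ell$.

Given $\varepsilon>0$, take $\delta$ from Lemma 2.2. If $d_i<\delta$, apply part (1) of that lemma to $T^{n-m}$ and the points $y_m,0$. Together with (2.2), it gives $\varepsilon_i\le\varepsilon+2\rho\ell/L$. There are at most $(\rho+2\rho\ell)/\delta$ other indices $i$. This proves (3.1).

We draw two consequences. First, $\mu_n^i\|ty_{n+l+1}-T(ty_{n+l})\|\le\varepsilon_i$, so the corresponding $\mu$-mean is zero. Hence $\Phi_{l+1}^t(Tz)\le\Phi_l^t(z)$, and by induction

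$$\Phi_{l+m}^t(T^mz)\le\Phi_l^t(z)\qquad(z\in C,\ l\in\mathbb Z,\ m\ge0).\tag{3.2}$$

Second, let $s,t\in[0,1]$, $j,l\in\mathbb Z$, and $g(n)=\|sy_{n+j}-ty_{n+l}\|$. On the $i$th block, apart from boundedly many indices, $g(n)$ is within $2\varepsilon_i+o(1)$ of

$$\|T^{n+j-m}(sy_m)-T^{n+l-m}(ty_m)\|,\qquad m=m_k^{i-1}.$$

This sequence is nonincreasing in $n$ and takes values in $[0,2\rho]$. Since $\alpha_n\to0$, it follows that $\mu_n^i|g(n+1)-g(n)|\le4\varepsilon_i$. Thus $\mu_n|g(n+1)-g(n)|=0$ by (3.1), and

$$\mu_n\|sy_{n+j+1}-ty_{n+l+1}\|^p=\mu_n\|sy_{n+j}-ty_{n+l}\|^p.\tag{3.3}$$

*Step 2. An ergodic theorem that is uniform in $z$.* Let $(\gamma_l^k)_{l\in\mathbb Z}$ be finitely supported real sequences with $\sum_l\gamma_l^k=0$ and $\sum_l|\gamma_l^k|\le2$. Suppose that $\sum_l\gamma_l^k\lambda^l\to0$, as an ordinary limit in $k$, for each $\lambda\in\mathbb T$. We claim that, for each $t$,

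$$\sup_{z\in D}\Bigl|\sum_l\gamma_l^k\Phi_l^t(z)\Bigr|\to0.\tag{3.4}$$

Take $\Psi$ from Lemma 2.7, and define $Y_l^t\in H$ by $(Y_l^t\mid h)=\mu_n(\Psi(ty_{n+l})\mid h)$ for $h\in H$. By Lemma 2.7(1) and (3.3), the positive definite kernel

$$(j,l)\mapsto\mu_n\bigl(\Psi(ty_{n+j})\mid\Psi(ty_{n+l})\bigr)$$

depends only on $j-l$. Herglotz's theorem gives a finite positive measure $\sigma$ on $\mathbb T$, independent of $k$, such that

$$\Bigl\|\sum_l\gamma_l^kY_l^t\Bigr\|^2\le\mu_n\Bigl\|\sum_l\gamma_l^k\Psi(ty_{n+l})\Bigr\|^2=\int_{\mathbb T}\Bigl|\sum_l\gamma_l^k\lambda^l\Bigr|^2d\sigma(\lambda).$$

The right side tends to 0 by dominated convergence. By (3.3), $\mu_n\|ty_{n+l}\|^p$ does not depend on $l$. So Lemma 2.7(2) bounds the supremum in (3.4) by

$$4\varepsilon\rho^p+M\rho^{p/2}\Bigl\|\sum_l\gamma_l^kY_l^t\Bigr\|.$$

As $\varepsilon$ is arbitrary, (3.4) follows.

*Step 3. Comparison of adjacent blocks.* We show that

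$$\mu_n\Phi_l^t(sy_{n+j})\ \text{ is independent of } l\tag{3.5}$$

for all $s,t\in[0,1]$ and $j\in\mathbb Z$. The functions $\Phi_l^t$ have a common bound and a common Lipschitz constant $K$ on $D$. Fix $l,l'\in\mathbb Z$ and $1\le i<L$. Write $m=m_k^i$ and $z_k=sy_m$. By (3.2) and the definition of $\varepsilon_i$, the following inequalities hold uniformly, apart from boundedly many indices:

$$\begin{aligned}
\Phi_l^t(sy_{n+j})&\le\Phi_{l+m-n-j}^t(z_k)+K\varepsilon_{i+1}+o(1)&&(n\in I_k^{i+1}),\\
\Phi_{l'+m-n-j}^t(z_k)&\le\Phi_{l'}^t(sy_{n+j})+K\varepsilon_i+o(1)&&(n\in I_k^i).
\end{aligned}$$

Average each inequality over its block, with weights proportional to $\alpha_n$. The difference of the two averages involving $z_k$ has the form $\sum_a\gamma_a^k\Phi_a^t(z_k)$, where $\gamma^k$ is a difference of two probability vectors. By nonresonance, the Fourier transform of each vector tends to 0 at every $\lambda\ne1$. At $\lambda=1$ both transforms equal 1. Hence (3.4) applies, and

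$$\mu_n^{i+1}\Phi_l^t(sy_{n+j})\le\mu_n^i\Phi_{l'}^t(sy_{n+j})+K(\varepsilon_i+\varepsilon_{i+1}).$$

Sum over $i$, divide by $L$, and let $L\to\infty$. By (3.1), $\mu_n\Phi_l^t(sy_{n+j})\le\mu_n\Phi_{l'}^t(sy_{n+j})$. Interchanging $l$ and $l'$ proves (3.5).

*Step 4. Conclusion.* By Lemma 2.7(1),

$$(Y_j^1\mid Y_l^1)=\mu_n(\Psi y_{n+j}\mid Y_l^1)=\kappa\sum_{a,b}c_ac_b\,\mu_n\Phi_l^{t_b}(t_ay_{n+j}).$$

This does not depend on $l$, by (3.5). Thus $Y_0^1-Y_1^1$ is orthogonal to both $Y_0^1$ and $Y_1^1$, so it is zero. Lemma 2.7(2) and (3.3) now give $\Phi_0^1=\Phi_1^1$. By (3.2),

$$\Phi_0^1(Tz)=\Phi_1^1(Tz)\le\Phi_0^1(z)\qquad(z\in C),$$

as required. □

*Example* 3.2. Let $n_1<n_2<\cdots$, put $\alpha_{n_k}=1/k$, and let all other $\alpha_n$ be zero. By summation by parts, $\{\alpha_n\}$ is nonresonant at $\lambda$ if $N^{-1}\sum_{k\le N}\lambda^{n_k}\to0$. It is not nonresonant at $\lambda$ if these averages have a nonzero limit.

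For $n_k=\lfloor k^{3/2}\rfloor$ the averages tend to 0 for every $\lambda\ne1$; see [5]. So statement (1) of Theorem 3.1 holds, although $\sum_n|\alpha_{n+1}-\alpha_n|=\infty$ and the anchor acts only on a set of density zero. For $n_k=k^2$ the averages at $\lambda=\mathrm i$ tend to $(1+\mathrm i)/2$, so statement (1) fails.

## 4. Strong convergence theorem in a uniformly convex space

We return to the general space $E$ of Section 2. Let $\Sigma(T)$ be the set of $\lambda\in\mathbb T\setminus\{1\}$ for which there are $u\in C\setminus F$, $q\in E$ and $v\in E+\mathrm iE$ such that

$$T^nu=q+\operatorname{Re}(\lambda^nv)\qquad(n\ge0).\tag{4.1}$$

We consider two conditions.

**(A)** Every subset of $\mathbb N$ of upper Banach density zero is negligible.

**(B)** For all $x\in C$ and $\varepsilon>0$, the set $\{m\in\mathbb N:\lim_n\|T^{n+m}x-T^nx\|<\varepsilon\}$ is syndetic.

A set has upper Banach density zero if its proportion in an interval tends to 0 uniformly as the length of the interval grows.

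Let $A$ be the set of *almost periodic points*, that is, of those $x\in C$ for which $\{m\in\mathbb N:\|T^mx-x\|<\varepsilon\}$ is syndetic for every $\varepsilon>0$. Part (1) below adapts the familiar description of compact limit sets; compare [10].

**Lemma 4.1.**

(1) *$A$ is closed and convex, and $T$ maps $A$ affinely and isometrically onto itself. For $x\in A$, the two-sided orbit $\{T^nx\}_{n\in\mathbb Z}$ in $A$ is almost periodic.*

(2) *The formula $Px=\lim_NN^{-1}\sum_{n<N}T^nx$ defines a nonexpansive retraction of $A$ onto $F$. For $x\in A$, the sequence $\{T^nx-Px\}$ is a uniform limit of trigonometric polynomials with frequencies in $\Sigma(T)$.*

(3) *If $C$ is separable, then $A$ is the fixed point set of a nonexpansive self-mapping of $C$.*

*Proof.* (1) Clearly $A$ is closed. The orbit of $x\in A$ is totally bounded, and $x$ is recurrent. So $T$ maps the compact orbit closure onto itself, and is therefore an isometry there. This closure lies in $A$, and the two-sided orbit in it is almost periodic.

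Finitely many almost periodic sequences have a syndetic set of common $\varepsilon$-periods. For such a period $m$ of the orbits of $x,y\in A$,

$$\|x-y\|\le\|T^mx-T^my\|+2\varepsilon\le\|Tx-Ty\|+2\varepsilon.$$

So $T$ is isometric on $A$. Lemma 2.2(2), applied to these powers $T^m$, shows that $A$ is convex. Strict convexity of $E$ then makes $T$ affine on $A$.

(2) Almost periodicity gives the existence of $v_\lambda=\lim_NN^{-1}\sum_{n<N}\lambda^{-n}T^nx$, and the assertion about $P$ follows. Suppose that $\lambda\ne1$ and $v_\lambda\ne0$. Choose $c\in\{1,\mathrm i\}$ with $\operatorname{Re}(cv_\lambda)\ne0$. The weights $1+\operatorname{Re}(c\lambda^{-n})$ are nonnegative and have mean 1. Averaging the orbit with these weights gives a point $u=Px+\operatorname{Re}(cv_\lambda)$ of $A$ with

$$T^nu=Px+\operatorname{Re}(\lambda^ncv_\lambda).$$

As $Pu=Px\ne u$, we have $\lambda\in\Sigma(T)$. It remains to recall that an almost periodic sequence is a uniform limit of trigonometric polynomials whose frequencies have nonzero Fourier coefficients [9].

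(3) The sets $\{m:\|T^mx-x\|<\varepsilon\}$, for $x\in A$ and $\varepsilon>0$, generate a filter of syndetic sets. For each ultrafilter refining it, the weak limit of $T^m$ is a nonexpansive self-mapping of $C$ that fixes $A$ pointwise.

If $y$ is fixed by all these mappings, then $T^my$ tends weakly to $y$ along the filter. Since $\|T^my-q\|\le\|y-q\|$ for $q\in F$, uniform convexity makes the convergence strong. Hence $y\in A$. By the Lindelöf property, countably many of these mappings $S_i$ have common fixed point set $A$. By strict convexity, $\sum_i2^{-i}S_i$ has fixed point set $A$; see [6]. □

In the next three lemmas $E$ is separable, and $R=Q_A$ is the retraction given by Lemma 2.1.

Let $\tau\ge0$ be a continuous convex function on $C$. For $a\in A$ and $N\in\mathbb N$, let $c_N(\tau,a)$ be the minimizer of $\tau+N\|\cdot-a\|^2$ on $C$. By uniform convexity it is unique, and every minimizing sequence converges to it. In particular, it depends continuously on $a$.

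**Lemma 4.2.** *If $c_N(\tau,a)\in A$ for all $a\in A$ and $N\in\mathbb N$, then $\tau(Rz)\le\tau(z)$ for all $z\in C$.*

*Proof.* Put $a=Rz$ and $c=c_N(\tau,a)$. Compare $c$ with $c+t(z-c)$ and let $t\downarrow0$. Convexity of $\tau$ and Lemma 2.1 give

$$\tau(c)-\tau(z)\le2N\langle z-c,J(c-a)\rangle=2N\langle z-a,J(c-a)\rangle-2N\|c-a\|^2\le0.$$

Since $N\|c-a\|^2\le\tau(a)$, we have $c\to a$ as $N\to\infty$. □

Fix a Halpern sequence $\{y_n\}$, a point $z\in C$, and $\eta>0$. Put

$$B=\{n\in\mathbb N:\|y_n-Rz\|\ge\|y_n-z\|+\eta\}.$$

**Lemma 4.3.** *The set $B$ has upper Banach density zero.*

*Proof.* In the topology of pointwise convergence on $C$, the functions $\tau_n=\|y_n-\cdot\|^2$ have a compact metrizable closure $\mathcal T$. Let $\Omega$ be the set of cluster points of the sequence $(\tau_{n+j})_{j\ge0}$, $n\in\mathbb N$, in the countable power of $\mathcal T$. Let $\sigma$ denote the shift. By (2.2), $\omega_1(Tx)\le\omega_0(x)$ for $\omega\in\Omega$ and $x\in C$.

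Suppose that the lemma is false. A weak limit of empirical measures over suitable long intervals is then a $\sigma$-invariant probability $\nu$ on $\Omega$ that gives positive mass to the closed set

$$\{\omega:\omega_0(Rz)^{1/2}\ge\omega_0(z)^{1/2}+\eta\}.\tag{4.2}$$

Each orbit closure in $A$ is compact and minimal, so it carries an invariant probability of full support. A countable convex combination of these gives a $T$-invariant probability $\nu'$ with support $A$.

Fix $N$, put $c(\omega,a)=c_N(\omega_0,a)$, and let $v(\omega,a)$ be the minimum value. Both functions are Borel, as one sees by choosing minimizing sequences from a fixed countable dense subset of $C$. With $c=c(\omega,a)$ we have

$$v(\sigma\omega,Ta)\le\omega_1(Tc)+N\|Tc-Ta\|^2\le v(\omega,a).$$

Since $\nu\times\nu'$ is an invariant probability, equality holds almost everywhere. By uniqueness, $c(\sigma\omega,Ta)=Tc(\omega,a)$ almost everywhere. So the distribution of $c$ is $T$-invariant.

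Let $x$ be in the support of this distribution, and let $U$ be the open $\varepsilon$-ball about $x$ in $C$. By Khintchine's recurrence theorem, $U\cap T^{-m}U\ne\emptyset$ for a syndetic set of $m$. For these $m$, $\|T^mx-x\|<2\varepsilon$. Thus $x\in A$.

By Fubini's theorem and continuity in $a$, for $\nu$-almost every $\omega$ we have $c_N(\omega_0,a)\in A$ for all $a$ and $N$. Lemma 4.2 now shows that (4.2) is a null set, a contradiction. □

**Lemma 4.4.** *If (B) holds, then $B$ is negligible.*

*Proof.* Suppose not. Since $\alpha_n\to0$, there are intervals tending to infinity that have bounded $\alpha$-mass and contain more and more points of $B$. Subdividing them, we find intervals $I_k$ such that

$$\min I_k\to\infty,\qquad\alpha(I_k)\to0,\qquad|I_k\cap B|\to\infty.$$

*Step 1. An affine isometric limit.* Associate with $n$ the numbers $\|\sum_{j\ge0}\gamma_jy_{n+j}-x\|$ and the points $T^na$. Here $\gamma$ runs over finitely supported rational sequences, and $x$ and $a$ run over countable dense subsets of $E$ and $A$. These data lie in a compact metrizable product space. Hence there are $n_k<n_k'$ in $I_k\cap B$ whose data have distance tending to 0.

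Let $\tilde E\supset E$ be the ultrapower along a free ultrafilter $\mathcal U$. It is uniformly convex. Let $\tilde C$ consist of the classes of bounded sequences in $C$. Let $\tilde T$ and $\Theta$ be the self-mappings of $\tilde C$ induced by $T$ and by $(T^{n_k'-n_k})_k$. Put $\xi_j=[y_{n_k+j}]$ and $\xi_j'=[y_{n_k'+j}]$.

By (2.2), $\tilde T\xi_j=\xi_{j+1}$ and $\Theta\xi_j=\xi_j'$. By the choice of the indices, $\Theta$ fixes $A$ pointwise. For the same reason, there is a linear isometry on the span of $E\cup\{\xi_j\}$ that fixes $E$ and sends $\xi_j$ to $\xi_j'$.

In a strictly convex space, the set where a nonexpansive mapping agrees with a linear isometry is convex. So $\Theta$ is isometric on

$$K=\operatorname{conv}(A\cup\{\xi_j:j\ge0\}).$$

Since $\|\Theta x-\Theta x'\|\le\|\tilde Tx-\tilde Tx'\|$, the mapping $\tilde T$ is also isometric on $K$. It is therefore affine there, and $\tilde TK\subset K$.

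Put $\tau(x)=\|\xi_0-x\|^2$. We shall show that for each $x\in C$ there is $b\in A$ with

$$\tau(b)\le\tau(x)\quad\text{and}\quad\|b-a\|\le\|x-a\|\quad(a\in A).\tag{4.3}$$

Then $c_N(\tau,a)\in A$ by uniqueness. So $\tau(Rz)\le\tau(z)$ by Lemma 4.2, which contradicts $n_k\in B$.

*Step 2. Choice of $b$.* Choose $M_l\to\infty$ such that $T^{M_l}x$ converges weakly to some $q$. By (B) and Lemma 2.2(2), for each $\varepsilon>0$ there is a syndetic set $G_\varepsilon$ such that

$$\lim_n\|T^{n+m}x-T^nx\|<\varepsilon\quad\text{and}\quad\|T^mq-q\|\le\varepsilon\qquad(m\in G_\varepsilon).\tag{4.4}$$

In particular, $q\in A$. Passing to a subsequence, we may assume that $T^{-M_l}q\to b\in A$. Then $T^{M_l}b\to q$, and $\|T^mb-b\|=\|T^mq-q\|$ for all $m$. For $a\in A$, let $a'$ be a strong cluster point of $\{T^{M_l}a\}$. Weak lower semicontinuity gives $\|b-a\|=\|q-a'\|\le\|x-a\|$.

Define

$$b_j=T^jb,\qquad v_j=\xi_j-b_j,\qquad e_j=T^jx-b_j,\qquad\phi_j=[J(y_{n_k+j}-b_j)]\in\tilde E^*.$$

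Then $\|v_j\|^2=\|\phi_j\|^2=\langle v_j,\phi_j\rangle=\tau(b)$, and $e_{M_l}$ tends weakly to 0. Moreover,

$$\tau(x)\ge\|v_j-e_j\|^2\ge\tau(b)-2\langle e_j,\phi_j\rangle.$$

It remains to prove that $\inf_j\langle e_j,\phi_j\rangle\le0$.

*Step 3. A linear estimate for the $\phi_j$.* For $y\in C$, $m\ge0$ and real numbers $\gamma_0,\dots,\gamma_{N-1}$, we claim that

$$\Bigl|\Bigl\langle y-b,\sum_j\gamma_j\phi_j\Bigr\rangle\Bigr|\le\|y-b\|\,\Bigl\|\sum_j\gamma_j\phi_{j+m}\Bigr\|.\tag{4.5}$$

Put $w=(2N)^{-1}\sum_{j<N}(\xi_j+b_j)$. Then $w\pm v_j/(2N)\in K$ for $j<N$. For $t\in(0,1)$, put $h=2Nt/(1-t)$ and

$$d_t=t^{-1}\bigl(\tilde T^m((1-t)w+ty)-\tilde T^m((1-t)w+tb)\bigr).$$

Thus $\|d_t\|\le\|y-b\|$. Apply $\tilde T^m$ to the points $(1-t)(w\pm v_j/(2N))+tb$ and $(1-t)w+ty$. Since $\tilde T^m$ is nonexpansive, and affine on $K$, we get

$$\|v_{j+m}\mp hd_t\|\le\|v_j\mp h(y-b)\|.$$

The square of the left side is at least $\tau(b)\mp2h\langle d_t,\phi_{j+m}\rangle$. By uniform Gâteaux differentiability, the square of the right side is $\tau(b)\mp2h\langle y-b,\phi_j\rangle+o(h)$. Using both signs, we see that $\langle d_t,\phi_{j+m}\rangle\to\langle y-b,\phi_j\rangle$ as $t\downarrow0$. This proves (4.5).

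*Step 4. Conclusion.* On finitely supported real sequences $(\gamma_j)_{j\ge0}$, consider the seminorm given by

$$|\gamma|^2=\lim_{N\to\mathcal U}\frac1N\sum_{m<N}\Bigl\|\sum_j\gamma_j\phi_{j+m}\Bigr\|^2.$$

Its separated completion $W$ embeds isometrically into an ultrapower of the uniformly smooth space $\ell^2(\tilde E^*)$. So $W$ is reflexive. The shift induces a linear isometry $V$ on $W$. Let $\varphi$ be the class of $(1,0,0,\dots)$, and write $\varphi=\varphi'+\varphi''$ as in Lemma 2.3.

Since $e_n=(T^nx-b)-(b_n-b)$, inequality (4.5) gives a bounded sequence $g_l\in W^*$ with

$$g_l(V^j\varphi)=\langle e_{M_l},\phi_j\rangle\qquad(j\ge0).$$

This sequence is weak* null. Hence it tends to 0 uniformly on the relatively compact set $\{V^j\varphi'\}$.

Fix $\varepsilon>0$. The functionals $g_l\circ V^{M_l}$ are uniformly bounded, and $G_\varepsilon$ has positive lower density. By Lemma 2.3, there is $N$ such that for every $l$ some $m_l\in G_\varepsilon\cap[1,N]$ satisfies $|g_l(V^{M_l+m_l}\varphi'')|\le\varepsilon$. For large $l$, (4.4) gives $\|e_{M_l+m_l}-e_{M_l}\|\le2\varepsilon$. Consequently, for large $l$,

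$$\langle e_{M_l+m_l},\phi_{M_l+m_l}\rangle\le2\varepsilon\|\phi_0\|+2\varepsilon.$$

This proves (4.3) and the lemma. □

These lemmas lead to an exact criterion for an individual mapping.

**Theorem 4.5.** *Let $C$ be a closed convex subset of a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $T\colon C\to C$ be nonexpansive with a fixed point. Assume (1.2) and at least one of (A) and (B). Then the viscosity method converges for $T$ if and only if $\{\alpha_n\}$ is nonresonant at every $\lambda\in\Sigma(T)$.*

*Proof.* Suppose that the method converges, and take $\lambda,u,q,v$ as in (4.1). Then $u\in A$, $q=Pu\in F$, and $\operatorname{Re}v\ne0$. Consider the Halpern sequence with anchor $u$ and $y_0=q$. Since $T$ is affine on $A$, induction gives

$$T^jy_n=q+\operatorname{Re}(\lambda^j\zeta_nv)\qquad(j,n\ge0),$$

with $\zeta_n$ as in Lemma 2.6. Thus $Py_n=q$, and the limit of $y_n$, being a fixed point, must be $q$. Hence $\operatorname{Re}(\zeta_nv)\to0$ and $\operatorname{Re}(\lambda\zeta_nv)\to0$. If $\lambda$ is not real, this gives $\zeta_n\to0$. If $\lambda=-1$, the same conclusion holds because $\zeta_n$ is real. Lemma 2.6 now gives nonresonance at $\lambda$.

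Conversely, assume nonresonance on $\Sigma(T)$, and let $\{y_n\}$ be a Halpern sequence with anchor $u$. Replace $C$ by the smallest closed convex $T$-invariant set containing $u$, $y_0$ and $Q_Fu$, and replace $E$ by its closed linear span. The new space is separable and $\Sigma(T)$ does not increase. By Lemma 2.1, $Q_Fu$ is unchanged.

Let $\mu$ be an $\alpha$-mean, and put $\Phi(z)=\mu_n\|y_n-z\|^2$. For every $z$ and $\eta$, the set $B$ is negligible, by Lemma 4.3 under (A) and by Lemma 4.4 under (B). Therefore

$$\Phi(Rz)\le\Phi(z)\qquad(z\in C).\tag{4.6}$$

Next let $a\in A$, divide the intervals into $L$ blocks, and write $m=m_k^i$ with $1\le i<L$. By (2.2),

$$\begin{aligned}
\|y_m-T^{m-n}a\|&\le\|y_n-a\|+2\rho\,\alpha(I_k^i)&&(n\in I_k^i),\\
\|y_n-Pa\|&\le\|y_m-Pa\|+2\rho\,\alpha(I_k^{i+1})&&(n\in I_k^{i+1}).
\end{aligned}$$

By nonresonance and Lemma 4.1(2), the $\alpha$-weighted average of $T^{m-n}a$ over $I_k^i$ converges strongly to $Pa$. Convexity therefore gives

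$$\mu_n^{i+1}\|y_n-Pa\|^2\le\mu_n^i\|y_n-a\|^2+O(1/L)$$

uniformly in $i$. Averaging over $i$ and letting $L\to\infty$, we obtain $\Phi(Pa)\le\Phi(a)$.

Together with (4.6), this shows that the nonexpansive retraction $S=PR$ of $C$ onto $F$ satisfies $\Phi(Sz)\le\Phi(z)$. Lemmas 2.5 and 2.4 finish the proof. □

## 5. Application to asymptotically regular mappings and irregular parameters

In this section $C$ is a closed convex subset of a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and $T\colon C\to C$ is nonexpansive with fixed point set $F\ne\emptyset$. This includes $L^p$ for every $p\in(1,\infty)$.

**Corollary 5.1.** *If $T^{n+1}x-T^nx\to0$ for every $x\in C$, then the viscosity method converges for $T$ with every sequence $\{\alpha_n\}$ satisfying (1.2).*

*Proof.* Condition (B) holds. Since $T$ is isometric on $A$, each $u\in A$ satisfies $\|Tu-u\|=\|T^{n+1}u-T^nu\|\to0$. Hence $A=F$ and $\Sigma(T)=\emptyset$. Apply Theorem 4.5. □

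*Remark* 5.2. Averaged mappings and strongly nonexpansive mappings with a fixed point are asymptotically regular. So, in these spaces, Corollary 5.1 contains the sufficiency of (1.2) for both classes [8, 20, 17]. The backward shift on $\ell^p$ is asymptotically regular and belongs to neither class. The corollary does not contain the results of [1, 3] on sequences of mappings. Condition (B) also holds if some power of $T$ is asymptotically regular, or if all orbits are relatively compact.

**Corollary 5.3.** *Assume (1.2), and suppose that $c\beta_n\le\alpha_n\le\beta_n$ for some $c>0$ and some nonincreasing sequence $\{\beta_n\}$. Then the viscosity method converges for $T$ if and only if $\{\alpha_n\}$ is nonresonant on $\Sigma(T)$. In particular, it converges if $\|Tx-q\|<\|x-q\|$ for all $x\in C\setminus F$ and $q\in F$.*

*Proof.* Let $B$ have upper Banach density zero, and let $\varepsilon>0$. Choose $N$ such that every interval of length $N$ contains at most $\varepsilon N$ points of $B$. Divide a finite interval $I$ into pieces of length $N$, the last possibly shorter. Comparing each piece with its predecessor gives

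$$\alpha(I\cap B)\le N\beta_{\min I}+\varepsilon\sum_{n\in I}\beta_n\le c^{-1}\bigl(N\alpha_{\min I}+\varepsilon\,\alpha(I)\bigr).$$

Thus (A) holds and Theorem 4.5 applies. The strict inequality in the last assertion forces $A=F$, so that $\Sigma(T)=\emptyset$. □

*Remark* 5.4. Theorem 4.5 is false if both (A) and (B) are omitted. Let $\sigma$ be the distribution of $\exp(2\pi\mathrm i\sum_j\epsilon_j2^{-j^2})$, where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. Let $T$ be multiplication by the variable on the complex space $L^2(\sigma)$, regarded as a real space. Since $\sigma$ has no atoms, $F=\{0\}$ and $\Sigma(T)=\emptyset$.

Take $u=y_0=1$ and the parameters of Example 3.2 with $n_k=2^{k^2}$. Then $T^{-n_k}u\to u$. For $n_k\le n<n_{k+1}$, the vector $T^{-n}y_n$ is the average of $T^{-n_1}u,\dots,T^{-n_k}u$. Hence $\|y_n\|\to1$, and the method does not converge.

*Remark* 5.5. We do not know whether Theorem 3.1 holds for $p=4,6,8,\dots$. For these exponents, Theorem 4.5 gives the same equivalence for parameter sequences that satisfy (A).
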